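# A Pathwise Proof of the $n^{-1/2}$ Rate for Taut String State Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Pokojovy and Wan solve nonlinear inverse problems with Gaussian noise by taut string smoothing followed by Tikhonov regularization. Their main theorem gives the rate $n^{-1/2}$ for weakly continuous forward operators that are Lipschitz stable with respect to a negative Sobolev norm. We derive this rate from one elementary deterministic inequality, without obstacle problem theory, an invariance principle or any smoothness of the signal. The resulting bound is explicit, holds for every sample size and noise path, and controls all moments of the error. The original theorem also asserts that the Tikhonov minimizer is almost surely unique. We show that this assertion is false as stated. For strictly convex, smooth state space norms, we prove it for affine operators and, in the nonlinear case, for a dense set of initial guesses.

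**Key words:** inverse problems; taut string estimator; Tikhonov regularization; negative Sobolev norms

**MSC (2020):** 62G08, 62G20, 47J06

## 1 Introduction

Let $\mathscr X$ be a separable reflexive Banach space and let $\mathscr Y:=W^{-s,p}(0,1;\mathbb R^d)$, where $s\ge1$ and $1<p<\infty$. Given an operator $\mathcal A\colon\mathfrak D\subset\mathscr X\to\mathscr Y$, we wish to recover a state $x^\dagger\in\mathfrak D$ from noisy local averages of the signal

$$\mathbf y=\mathcal A(x^\dagger)\in L^p(0,1;\mathbb R^d).\tag{1.1}$$

With $t_k:=k/n$ and $I_k:=[t_{k-1},t_k)$, the observations are

$$\mathbf Y_{n,k}=n\int_{I_k}\mathbf y(t)\,\mathrm dt+\sigma\boldsymbol\xi_{n,k},\qquad \boldsymbol\xi_{n,k}=\sqrt n\,\big(\mathbf W(t_k)-\mathbf W(t_{k-1})\big),\qquad 1\le k\le n.\tag{1.2}$$

Here $\sigma>0$ is fixed and $\mathbf W$ is a standard $d$-variate Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbf P)$. For each $n$, the errors $\boldsymbol\xi_{n,k}$ are thus iid standard normal vectors.

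Kim, Pokojovy and Wan [9] estimate $\mathbf y$ with the taut string of Davies and Kovac [5] and insert the result into a Tikhonov functional. See [3, 11] for other approaches to nonlinear statistical inverse problems. Under assumptions (A1) and (A2) of Section 3, and for $\mathbf y$ piecewise Hölder continuous with exponent above $1/2$, their main result [9, Theorem 3.5] makes three assertions about the minimizer $\hat x_n$:

1) it is almost surely unique;
2) it belongs to $L^p(\Omega;\mathscr X)$;
3) $\|\hat x_n-x^\dagger\|_{\mathscr X}=O_{\mathbf P}(n^{-1/2})$.

The substance of the proof is a convergence theorem for the taut string [9, Theorem 2.4]. There, the boundaries of the tube containing the string are expanded asymptotically by means of Riemann sums and Donsker's theorem. The estimates are then transferred to the string through the theory of the double obstacle problem. This is the only earlier proof we have seen. The rate for the string had been announced by Jobe and Pokojovy [8].

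We replace these three steps with the exact identity (2.5) for the integrated error. Local averages sum to exact integrals, so no Riemann sum has to be estimated. The errors in (1.2) telescope, so no limit theorem is needed. The string lies in its tube by definition, so its dependence on the obstacles is irrelevant to the estimate. We obtain

$$\|\hat x_n-x^\dagger\|_{\mathscr X}\le Kn^{-1/2}$$

for all $n$ and all minimizers, with a single explicit random variable $K$ whose moments are all finite. This proves assertions 2) and 3) without the Hölder condition. Assertion 1) cannot be proved, because Example 4.1 refutes it under all the hypotheses of [9]. We therefore establish measurability without using uniqueness, and give corrected uniqueness statements separately.

The ingredients have precedents. Bounding the negative norm through an antiderivative is already part of [9]. Splitting the weak-norm error of a constrained estimator into constraint width, noise and discretization appears in del Álamo, Li and Munk [1, Equation (1.10)], who trace such estimators to Nemirovski. They treat a different estimator in a Besov norm, with a logarithmic loss. The comparison of Tikhonov functionals in Section 3 is the argument of Cheng and Yamamoto [4] (see also [6, Theorem 1.1]), and we use it as [9] does.

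Section 2 proves the deterministic inequality and Section 3 deduces the recovery theorem. Section 4, which is not needed for convergence, deals with uniqueness.

## 2 Taut Strings in Negative Sobolev Norms

### 2.1 Functional Spaces

We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$ and $p'$ for the conjugate exponent. In this section $p=1$ is allowed. As in [9], $W^{-s,p}$ is the dual of the Sobolev–Slobodeckij space $W_0^{s,p'}$, whose elements vanish at the left endpoint. We only use that, for $s\ge1$, a test function $f$ satisfies $f(0)=0$ and $\|f'\|_{p'}\le\|f\|_{W^{s,p'}}$.

Put $(Jg)(t):=\int_t^1g$. Integration by parts gives $\int_0^1gf=\int_0^1(Jg)f'$, so Hölder's inequality yields

$$\|g\|_{W^{-s,p}}\le\|Jg\|_p\quad\text{for }g\in L^p(0,1).\tag{2.1}$$

For vector-valued functions, $\|\mathbf g\|_{\mathscr Y}\le\sum_{i=1}^d\|g_i\|_{W^{-s,p}}$.

### 2.2 The Estimator

Let $\mu\in L^p(0,1)$ and let $\xi_1,\dots,\xi_n$ be arbitrary real numbers. Define step functions $\mu_n,Y_n$ and the cumulative data $Y_n^\circ$ by

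$$\mu_n|_{I_k}:=n\int_{I_k}\mu,\qquad Y_n|_{I_k}:=\mu_n|_{I_k}+\sigma\xi_k,\qquad Y_n^\circ(t):=\int_0^tY_n.$$

A *polygon* is a continuous function on $[0,1]$ that is affine on each $I_k$. For a fixed $C>0$, the taut string $S_n$ is the polygon with the shortest graph subject to

$$S_n(0)=0,\qquad S_n(1)=Y_n^\circ(1),\qquad \|S_n-Y_n^\circ\|_\infty\le C\sigma n^{-1/2}.\tag{2.2}$$

The interior nodal values of $S_n-Y_n^\circ$ range over a fixed compact cube. The length is strictly convex in these values and jointly continuous in them and the data. Hence $S_n$ exists, is unique and depends continuously on the data.

The taut string estimator $\hat\mu_n$ is the derivative $S_n'$, with one convention taken from [9]: if $n\ge2$, its value on $I_1$ is replaced by its value on $I_2$.

Finally, let $Z_n$ be the polygon with

$$Z_n(t_k)=n^{-1/2}\sum_{j>k}\xi_j\quad\text{for }0\le k\le n.\tag{2.3}$$

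### 2.3 A Deterministic Error Bound

**Lemma 2.1.** *Let $1\le p<\infty$, $s\ge1$ and $\mu\in L^p(0,1)$. For every $n$ and all $\xi_1,\dots,\xi_n\in\mathbb R$,*

$$\|\hat\mu_n-\mu\|_{W^{-s,p}}\le\frac{\sigma\big(C+\|Z_n\|_p\big)}{n^{1/2}}+\frac{4\sigma\big(C+\|Z_n\|_\infty\big)}{n^{1/2+1/p}}+\frac{4\|\mu\|_p}{n}.\tag{2.4}$$

*Proof.* Since $S_n(1)=Y_n^\circ(1)$, we have the identity

$$E:=J(S_n'-\mu_n)=(Y_n^\circ-S_n)+\sigma n^{-1/2}Z_n.\tag{2.5}$$

By (2.2), it follows that $|E|\le\sigma n^{-1/2}(C+|Z_n|)$ pointwise.

Write $\hat\mu_n-\mu=(S_n'-\mu_n)+g$, where $g:=(\mu_n-\mu)+(\hat\mu_n-S_n')$. The function $g$ has integral zero over each of $I_2,\dots,I_n$. Thus $|Jg|\le\int_{I_k}|g|$ on every $I_k$, and Hölder's inequality gives $\|Jg\|_p\le n^{-1}\|g\|_p$.

To bound $\|g\|_p$, note that $\|\mu_n\|_p\le\|\mu\|_p$ and $\|\mu_n\|_\infty\le n^{1/p}\|\mu\|_p$ by Jensen's inequality. Since $E$ is a polygon and $S_n'=\mu_n-E'$, we get $\|S_n'\|_\infty\le n^{1/p}\|\mu\|_p+2n\|E\|_\infty$. As $\hat\mu_n-S_n'$ vanishes outside $I_1$,

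$$\|g\|_p\le2\|\mu\|_p+2n^{-1/p}\|S_n'\|_\infty\le4\|\mu\|_p+4n^{1-1/p}\|E\|_\infty.$$

Now (2.1) yields

$$\|\hat\mu_n-\mu\|_{W^{-s,p}}\le\|E\|_p+4n^{-1/p}\|E\|_\infty+4n^{-1}\|\mu\|_p,$$

and the pointwise bound on $E$ gives (2.4). □

Section 3 uses only this lemma. We note in passing that it also recovers [9, Theorem 2.4], with the same constant and without its smoothness assumption.

**Corollary 2.2.** *Let $1\le p<\infty$ and $\mu\in L^p(0,1)$. For each $n$, let the errors be iid from a fixed law with mean zero and variance one. Then*

$$\|\hat\mu_n-\mu\|_{W^{-1,p}}\le n^{-1/2}\sigma\big(C+\|Z_n\|_p\big)+o_{\mathbf P}(n^{-1/2}),$$

*and $\|Z_n\|_p$ converges in law to $\vartheta_p:=\|B\|_p$, where $B$ is a standard Brownian motion. The errors and $B$ can be realized on one probability space so that the inequality holds with $\vartheta_p$ in place of $\|Z_n\|_p$.*

*Proof.* The function $Z_n(1-\cdot)$ is the normalized partial sum polygon of $\xi_n,\dots,\xi_1$. By Donsker's theorem [2], it converges in law to $B$ in $C^0([0,1])$. In particular $\|Z_n\|_\infty=O_{\mathbf P}(1)$, and (2.4) gives the first two claims. By Skorokhod's representation theorem [2], there are copies of these processes converging uniformly almost surely. Since $Z_n$ determines the errors, the last claim follows. □

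Some such coupling is needed for the inequality with $\vartheta_p$ to have a meaning. In the model (1.2) with $d=1$, one can take $B(t)=W(1)-W(1-t)$, and neither cited theorem is required.

## 3 State Recovery at the Rate $n^{-1/2}$

We write $\mathscr X$ and $\mathcal A$ for the objects denoted by $\mathscr X_-$ and $\mathcal A_-$ in [9]. The $L^q$-based Sobolev spaces used there are separable and reflexive. The assumptions on the operator are those of [9, Theorem 3.5]:

**(A1)** $\mathfrak D$ is closed and convex, and $\mathcal A\colon\mathfrak D\to\mathscr Y$ is weak-to-weak sequentially continuous.

**(A2)** There is $L>0$ such that $\|x_1-x_2\|_{\mathscr X}\le L\|\mathcal A(x_1)-\mathcal A(x_2)\|_{\mathscr Y}$ for all $x_1,x_2\in\mathfrak D$.

By (A2), $x^\dagger$ is the only solution of $\mathcal A(x)=\mathbf y$. It therefore coincides with the penalty-minimizing solution considered in [9].

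**Definition 3.1** ([9, Definition 3.3]). Fix $\alpha>0$, $q\in(1,\infty)$ and an initial guess $\bar x\in\mathscr X$.

I) Form $\hat{\mathbf y}_n$ by applying the estimator of Section 2.2 to each component of the data (1.2).

II) Take for $\hat x_n$ a minimizer over $\mathfrak D$ of

$$\mathcal F_n(x):=\frac1p\|\mathcal A(x)-\hat{\mathbf y}_n\|_{\mathscr Y}^p+\frac{\alpha\sigma^p}{q}\,n^{-p/2}\|x-\bar x\|_{\mathscr X}^q.$$

**Theorem 3.2.** *Assume (1.1), (1.2), (A1) and (A2). Put*

$$b:=\sigma\Big(\frac{p\alpha}{q}\|x^\dagger-\bar x\|_{\mathscr X}^q\Big)^{1/p},\qquad M:=\sum_{i=1}^d\Big(5\sigma\big(C+2\|W_i\|_\infty\big)+4\|y_i\|_p\Big).$$

*a) For every $n$ and every noise path, each minimizer $\hat x_n$ of $\mathcal F_n$ satisfies*

$$\|\hat x_n-x^\dagger\|_{\mathscr X}\le L(2M+b)\,n^{-1/2}.\tag{3.1}$$

*b) Every measurable choice of minimizers satisfies $\hat x_n\in L^r(\Omega;\mathscr X)$ for all $r\in[1,\infty)$, and $\|\hat x_n-x^\dagger\|_{\mathscr X}=O_{\mathbf P}(n^{-1/2})$.*

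*c) A minimizer always exists and can be chosen as a Borel function of the observations.*

*Proof.* a) For the $i$-th component of (1.2), the sum (2.3) equals $W_i(1)-W_i(t_k)$, so $\|Z_n\|_p\le\|Z_n\|_\infty\le2\|W_i\|_\infty$. Lemma 2.1 gives

$$\|\hat{\mathbf y}_n-\mathbf y\|_{\mathscr Y}\le Mn^{-1/2}.$$

Comparing $\hat x_n$ with $x^\dagger$, we find

$$\|\mathcal A(\hat x_n)-\hat{\mathbf y}_n\|_{\mathscr Y}\le\big(p\mathcal F_n(x^\dagger)\big)^{1/p}\le(M^p+b^p)^{1/p}n^{-1/2}\le(M+b)n^{-1/2}.$$

Adding these two bounds and applying (A2) proves (3.1).

b) The reflection principle gives $\mathbf P(\|W_i\|_\infty>u)\le2e^{-u^2/2}$ for $u>0$. Thus all moments of $M$ are finite, and both claims follow from (3.1).

c) We combine the direct method with the selection argument of Kuratowski and Ryll-Nardzewski [10]. Let $z\in\mathbb R^{nd}$ denote the observations. The functional $\mathcal F_n$ is continuous in $z$. In $x$, it is coercive and, by (A1), weakly sequentially lower semicontinuous. By reflexivity it attains a minimum $v_Q(z)$ on each nonempty closed convex set $Q\subset\mathfrak D$. As an infimum of continuous functions, $v_Q$ is upper semicontinuous. Hence the set $\{v_Q=v_{\mathfrak D}\}$ of those $z$ for which $Q$ contains a global minimizer is Borel.

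Fix a dense sequence $(a_i)$ in $\mathscr X$ and let $Q_0:=\mathfrak D$. Recursively, let $i_j(z)$ be the least index for which

$$Q_j:=Q_{j-1}\cap\{x:\|x-a_{i_j(z)}\|_{\mathscr X}\le1/j\}$$

contains a global minimizer. By induction, each $i_j$ is Borel. The closed sets $Q_j$ shrink to a single point. This point is a limit of minimizers, hence a minimizer. It is also the limit of $a_{i_j(z)}$, hence a Borel function of $z$. □

**Remark 3.3.** The errors are specified to be standard normal in [9, Equations (1.6) and (2.11)], and the proof there uses unit variance. Equation (1.2) follows this specification. The factor $n$ in front of the integrated white noise in [9, Equations (2.10) and (3.4)] would give variance $n$ and must be read as $\sqrt n$.

## 4 Uniqueness of the Minimizer

### 4.1 A Counterexample

In [9], uniqueness is inferred from the injectivity of $\mathcal A$. It is known that a symmetry can produce several Tikhonov minimizers; see [7, Remark 2.5] for a non-injective operator. The same can happen under (A2).

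**Example 4.1.** Let $d=s=1$ and $p=q=2$, so that $\mathscr Y$ is a Hilbert space. Let $\mathfrak D\cong\mathbb R$ consist of the constant functions in $\mathscr X=L^2(0,1)$. Orthonormalizing $1$ and $t$ in $\mathscr Y$ gives a positive constant function $u$ and an affine function $w$. Define

$$\mathcal A(x):=|x|u+xw,\qquad x^\dagger=\bar x=0.$$

This operator takes values in $L^2(0,1)$ and satisfies (A1), as well as (A2) with $L=1$. The signal $y=0$ is smooth. All hypotheses of [9, Theorem 3.5] therefore hold.

The event

$$G:=\Big\{W(1)>0,\ \max_{0\le t\le1}|W(t)-tW(1)|\le C\Big\}$$

has positive probability, because it contains a uniform neighborhood of the path $t\mapsto t$. On $G$, the straight line $t\mapsto\sigma n^{-1/2}W(1)t$ satisfies (2.2) and is thus the taut string. Consequently $\hat y_n=c_nu$ with $c_n>0$, and

$$2\mathcal F_n(x)=(|x|-c_n)^2+(1+\alpha\sigma^2/n)x^2.$$

So on $G$, for every $n$, there are exactly two minimizers, namely $\pm c_n/(2+\alpha\sigma^2/n)$.

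### 4.2 Sufficient Conditions

By (3.1), any two minimizers lie within $2L(2M+b)n^{-1/2}$ of each other. Exact uniqueness can be restored by an arbitrarily small change of $\bar x$. This parallels the generic uniqueness of nearest points, which goes back to Stechkin [12], and our proof uses the classical device of differentiating the minimal value. The hypothesis on the norm holds for the standard norms of $L^q$-based Sobolev spaces with $1<q<\infty$.

**Proposition 4.2.** *In the setting of Theorem 3.2, let the norm of $\mathscr X$ be strictly convex and Gâteaux differentiable away from zero.*

*a) If $\mathcal A$ is affine, the minimizer is unique for every $\bar x$, every $n$ and all observations.*

*b) For general $\mathcal A$, there is a dense set of $\bar x\in\mathscr X$ for which, almost surely, the minimizer is unique for every $n$.*

*Proof.* Write $\mathcal F_n(x)=D(x)+h(\bar x-x)$, where $D\ge0$ is the data term and $h$ is a positive multiple of $\|\cdot\|_{\mathscr X}^q$. The function $h$ is strictly convex, Gâteaux differentiable and Lipschitz on bounded sets. In particular, $h'$ is injective. If $\mathcal A$ is affine, $\mathcal F_n$ is strictly convex, which proves a).

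For b), fix $n$ and the observations $z$, and let $v(\bar x):=\min_{\mathfrak D}\mathcal F_n$. Comparison with $x^\dagger$ shows that the minimizers stay bounded when $\bar x$ does. Hence $v$ is Lipschitz on bounded sets.

Given $a\in\mathscr X$ and $\varepsilon>0$, choose vectors $e_j$ with dense span and $\sum_j\|e_j\|_{\mathscr X}<\varepsilon$. Put $\bar x:=a+\sum_jU_je_j$, where the $U_j$ are independent and uniform on $[-1,1]$. A Lipschitz function of one variable is differentiable almost everywhere. By Fubini's theorem, for almost every $U=(U_j)$, all the two-sided directional derivatives $\partial_{e_j}v(\bar x)$ exist.

For such a $U$, let $x$ be any minimizer. The function

$$t\mapsto D(x)+h(\bar x+te_j-x)-v(\bar x+te_j)$$

is nonnegative and vanishes at $t=0$. Therefore $\langle h'(\bar x-x),e_j\rangle=\partial_{e_j}v(\bar x)$ for every $j$. These equations determine $h'(\bar x-x)$, and hence $x$.

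Finally, $v$ is continuous in $\bar x$ and jointly upper semicontinuous in $(\bar x,z)$, so the set of pairs $(U,z)$ at which all these derivatives exist is Borel. Apply Fubini's theorem again and intersect over $n$. For almost every $U$, uniqueness then holds $\mathbf P$-almost surely for all $n$. Since $\|\bar x-a\|_{\mathscr X}<\varepsilon$, this proves b). □

## 5 Conclusions

Under (A1) and (A2), the rate and integrability assertions of [9, Theorem 3.5] follow from Lemma 2.1 and one comparison of Tikhonov functionals. They hold for every signal in $L^p$ that lies in the range of the operator. The uniqueness assertion fails in general and is not needed for either of them.

The proof of Lemma 2.1 never uses that the string is shortest. The bound (3.1) therefore holds if $S_n$ is replaced by any polygon satisfying (2.2), including the unsmoothed cumulative data. The rate comes from the width of the tube and the weakness of the norm.
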